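\documentclass[twocolumn]{autart}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Order-Sharp Convergence Regions of PID-Damped Accelerated Gradient Methods on Smooth Nonconvex Functions with Bounded Level Sets}
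\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Standard guarantees for momentum methods on nonconvex functions force the step size $\alpha$ to zero as the momentum $\beta$ tends to one, which excludes acceleration. We show that derivative damping and smoothness together remove this restriction. We consider objectives with H\"older smoothness of order $s\in[2,4]$ on a ball containing a level set determined by the initial energy, with the radius and the smoothness constants normalized. For PID-damped methods with derivative gain $\gamma$, positive integral action and $\beta\in[1/2,1)$, the conditions $\alpha^s\lesssim(1-\beta)^{4-s}(1-\beta+\gamma)^{s-2}$ and $\alpha,\gamma\lesssim1$ are, up to absolute constants, necessary and sufficient for the gradient to vanish along all such trajectories. For $s=4$ and $\gamma>0$ the step size can therefore be chosen independently of the momentum. In particular, for every coercive $C^4$ function and every starting point, Nesterov's method with a sufficiently small fixed step has square-summable gradients for all momentum sequences in $[0,1]$. If the Regularity Condition also holds, with condition number $\kappa$, the best asymptotic rate of constant gains that converge on the whole class is $1-\Theta(\kappa^{-e})$. Here $e=s/(2s-2)$ for the heavy ball method, $e=2/s$ for Nesterov's method, and $e=s/(3s-4)$ when the derivative gain is free.
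\end{abstract}

\begin{keyword}
Nonconvex optimization; Accelerated gradient methods; PID control; Dissipation inequality; Regularity Condition; Higher-order smoothness.
\end{keyword}
\end{frontmatter}

\section{Introduction}
The Heavy Ball (HB) method \citep{polyak} and the Nesterov Accelerated Gradient (NAG) method \citep{nesterov} gain their speed by taking the momentum $\beta$ close to one while the step size $\alpha$ stays fixed. Both belong to the PID-damped family, which adds a gradient difference with gain $\gamma$ to the HB update. For convex objectives the role of this term is well understood \citep{shi,wei,pasechnyuk}, and HB, which lacks it, cannot accelerate on all smooth strongly convex functions \citep{goujaud}. In continuous time it dissipates energy even without convexity \citep{alvarez}. For the discrete iteration on general nonconvex functions, however, all fixed-gain convergence conditions known to us require $\alpha=O(1-\beta)$ \citep{zavriev,wen,laszlo,josz}. The effective step $\alpha/(1-\beta)$ then has at most the order of a gradient descent step. Accelerated guarantees have instead been obtained near a minimizer \citep{feng}, or by adding restarts or negative curvature steps \citep{carmon,li}.

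Robust control gives explicit convergence regions under the Regularity Condition (RC) of \citet{candes}. Following \citet{lessard}, such regions were derived for HB and NAG by \citet{xiong}, and \citet{ugrinovskii} optimized the asymptotic rate of HB within its region. Our starting point is the work of \citet{jian}, who found a three-dimensional region for PID-damped methods and asked for the rate-optimal gains in it. That region has the same limitation on ill-conditioned problems. As the RC constant $\lambda$ tends to zero, its frequency-domain inequality forces $(1+\beta)\alpha\le2\gamma(1-\beta)+\mu(1-\beta)^2$. It thus remains unclear whether derivative damping can reconcile acceleration with convergence from distant starting points on nonconvex problems.

We show that it can, and that the extent is governed by the smoothness of the objective, which a sector bound does not see. We assume smoothness of order $s\in[2,4]$ on a ball containing a suitable level set. The values $s=2,3,4$ correspond to Lipschitz first, second and third derivatives. Under this assumption we make three contributions.

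1) We determine the convergence region of constant gains up to absolute constants, for positive integral action and $\beta\in[1/2,1)$ (Theorems~\ref{thm:region} and~\ref{thm:converse}). Necessity is shown by planar functions that satisfy the RC, with a nonzero initial velocity. A step size valid for all momenta on the whole class exists exactly when $s=4$ and the derivative gain is positive and not too large.

2) For $s=4$ we prove that the unmodified NAG method has square-summable gradients under every momentum sequence in $[0,1]$, with one step size for all of them (Theorem~\ref{thm:nag}). This covers the classical schedule $k/(k+3)$ and all coercive polynomials. With constant momentum and an averaged output, it finds an $\varepsilon$-stationary point in $O(\varepsilon^{-7/4})$ gradient evaluations without restarts (Corollary~\ref{cor:74}).

3) When the RC also holds, we find the order of the best asymptotic rate of HB, NAG and general PID gains that converge on the whole class (Theorem~\ref{thm:rates}). NAG beats HB by a power of the condition number for $s>2$, and a free derivative gain beats both for $2<s<4$.

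Section~\ref{sec:model} introduces the function classes and the feedback system. Section~\ref{sec:diss} develops a dissipation inequality, from which Section~\ref{sec:regions} derives the convergence regions. Section~\ref{sec:rates} optimizes the gains, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Problem Formulation and Dynamical System Modeling}\label{sec:model}
We seek a stationary point of a differentiable, possibly nonconvex function $f:\mathbb{R}^d\to\mathbb{R}$. Let $\cB_R$ denote the closed ball of radius $R$ about a fixed center.

\begin{definition}[Smoothness Class]\label{def:class}
Let $s\in[2,4]$ and $\Lambda,R>0$. We write $f\in\cS_s(\Lambda,R)$ if, for every integer $1\le i<s$ and all $\bx,\by\in\cB_{3R}$,
\[
\|\nabla^if(\bx)-\nabla^if(\by)\|\le\Lambda R^{2-i}\Big(\frac{\|\bx-\by\|}{R}\Big)^{\min\{1,s-i\}}.
\]
\end{definition}

Every $C^4$ function belongs to $\cS_4(\Lambda,R)$ for each $R$ and all large enough $\Lambda$. The next condition is not needed for convergence. It enters only the counterexamples and the rates.

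\begin{definition}[Regularity Condition]
The function $f$ satisfies $RC(\mu,\lambda)$ on a ball centered at a minimizer $\bx_*$ if, on that ball,
\[
\ip{\nabla f(\bx)}{\bx-\bx_*}\ge\frac\mu2\|\nabla f(\bx)\|^2+\frac\lambda2\|\bx-\bx_*\|^2 .
\]
The associated condition number is $\kappa=1/(\mu\lambda)$.
\end{definition}

\subsection{Feedback System Modeling}
With $\bg_k=\nabla f(\bx_k)$, the PID-damped method of \citet{jian} is
\begin{equation}\label{eq:pid}
\begin{split}
\bx_{k+1}={}&\bx_k+\beta(\bx_k-\bx_{k-1})-\alpha\bg_k\\
&-\gamma(\bg_k-\bg_{k-1}).
\end{split}
\end{equation}
We use a realization of the quasi-hyperbolic type \citep{ma}, which also allows the momentum to vary:
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\bq_k&=\bp_k-\eta\bg_k,\\
\bp_{k+1}&=\beta_k\bq_k,\\
\bx_{k+1}&=\bx_k+\bp_{k+1}-\sigma\bg_k .
\end{aligned}\right.
\end{equation}
Throughout, $\eta>0$, $\sigma\ge0$ and $\beta_k\in[0,1]$. If $\beta_k\equiv\beta\in(0,1]$, the substitution $\bp_k=\bx_k-\bx_{k-1}+\sigma\bg_{k-1}$ shows that \eqref{eq:sys} is \eqref{eq:pid} with
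\begin{equation}\label{eq:gains}
\alpha=\beta\eta+(1-\beta)\sigma,\qquad\gamma=\beta\sigma .
\end{equation}
Thus \eqref{eq:sys} covers all triples with $\gamma\ge0$ and $\alpha\beta>\gamma(1-\beta)$, which we call positive integral action. HB is the case $\sigma=0$. NAG is the case $\eta=\sigma=\alpha$, because $\by_k=\bx_k-\bp_k$ then obeys
\begin{equation}\label{eq:nag}
\begin{aligned}
\by_{k+1}&=\bx_k-\alpha\nabla f(\bx_k),\\
\bx_{k+1}&=\by_{k+1}+\beta_k(\by_{k+1}-\by_k).
\end{aligned}
\end{equation}

\subsection{Energy and Admissible Initialization}
Let $\underline f$ be the minimum of $f$ on $\cB_{3R}$, and define the energy
\[
E_k=f(\bx_k)-\underline f+\frac{\|\bp_k\|^2}{2\eta}.
\]

\begin{definition}[Admissible State]
The state $(\bx_0,\bp_0)$ is admissible if $\bx_0\in\cB_R$ and
\[
\{\bx\in\cB_{3R}:f(\bx)-\underline f\le2E_0\}\subset\cB_R .
\]
\end{definition}

This is a condition on the initial data only. If $f$ is coercive, every state is admissible once $R$ is large enough.

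Replacing $\bx,\bp,f,\eta,\sigma$ by $\bx/R$, $\bp/R$, $(f-\underline f)/(\Lambda R^2)$, $\Lambda\eta$, $\Lambda\sigma$ preserves \eqref{eq:sys} and admissibility. In Section~\ref{sec:diss} and in the proofs we therefore take $\Lambda=R=1$ and $\underline f=0$, with the balls centered at the origin.

\section{Dissipation Inequality for Sampled Gradients}\label{sec:diss}
In continuous time, the energy decreases through friction and through a term $\sigma\|\nabla f\|^2$ \citep{alvarez}. The iteration sees the gradient only at its sample points, so it can climb ripples of $f$ without losing speed. The usual analysis pays for this error with friction, which leads to $\alpha=O(1-\beta)$.

We pay for it with the derivative term. After a correction similar to the modified energy of the leapfrog scheme \citep{hairer}, the essential error in a step of length $\ell$ is of order $\ell^s$. A trajectory confined to a ball must turn, as expressed by the Gagliardo--Nirenberg inequality $\int\|\dot\bx\|^4\le9\sup\|\bx\|^2\int\|\ddot\bx\|^2$ for periodic curves \citep{nirenberg}. Turning requires gradients, and gradients dissipate energy. The four lemmas below make this argument precise.

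For $b\in[0,1]$, which plays the role of $1-\beta$, define
\[
\Phi_s(b,\sigma)=\big(b^{4-s}(b+\sigma)^{s-2}\big)^{1/s},
\]
with $0^0=1$. Note that $\Phi_s(b,\sigma)\ge b$. Let $c>0$ be small. In this section we assume that $f\in\cS_s(1,1)$, that the initial state is admissible, and that
\begin{gather}
\eta,\sigma\le c,\qquad\eta\le c\,\Phi_s(b,\sigma),\label{eq:H1}\\
b\le4\eta,\qquad b\le1-\beta_k\le b+\sigma/\eta\quad\text{for all }k.\label{eq:H2}
\end{gather}
We also fix $N\ge0$ and make the induction hypothesis
\begin{equation}\label{eq:IH}
\bx_k\in\cB_1,\quad E_k\le2E_0\qquad(0\le k\le N).
\end{equation}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which in this section do not depend on $c$. We write $\sum$ for $\sum_{k=0}^N$ and $\sum'$ for $\sum_{k=1}^N$. Set
\begin{align*}
\bd_k&=\bx_{k+1}-\bx_k,&\ba_k&=\bd_k-\bd_{k-1},\\
F_k&=\frac{1-\beta_k^2}{2\eta}\|\bq_k\|^2,&G&=\sum\|\bg_k\|^2,\\
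D&=\sum F_k+\sigma G,&\bar E&=\max_{0\le k\le N+1}E_k,\\
Z&=\sqrt c\,(D+\bar E),&\delta&=\sqrt{\frac{\eta b}{b+\sigma}} .
\end{align*}
Here $D$ is the total dissipation, and every error term will be bounded by a multiple of $Z$. The length $\delta$ is the step length at which friction and derivative damping are equally strong. It satisfies
\begin{equation}\label{eq:delta}
\eta\delta^{s-2}=\vartheta b,\qquad\eta^2\delta^{s-4}=\vartheta(b+\sigma),
\end{equation}
where $\vartheta=(\eta/\Phi_s(b,\sigma))^{s/2}$.

\begin{lemma}[Gradient and Acceleration Sums]\label{lem:sums}
Under \eqref{eq:H1}--\eqref{eq:IH}, we have $(b+\sigma)G\lesssim D+\bar E$ and
\[
(\eta^2\delta^{s-4}+\sigma^2+\eta b)G+{\sum}'\|\ba_k\|^2\lesssim Z .
\]
\end{lemma}

\begin{lemma}[Confined Trajectories]\label{lem:GN}
Under \eqref{eq:H1}--\eqref{eq:IH}, we have $\sum\|\bd_k\|^s\lesssim Z$.
\end{lemma}

These bounds control the gap between the true change of $f$ and the work done by the sampled gradients.

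\begin{lemma}[Sampled Chain Rule]\label{lem:chain}
Let $J=\sum\|\bg_{k+1}-\bg_k\|^2$ and $T=\frac12\sum\ip{\bg_k+\bg_{k+1}}{\bd_k}$. Under \eqref{eq:H1}--\eqref{eq:IH},
\[
\sigma J\lesssim Z,\qquad|f(\bx_{N+1})-f(\bx_0)-T|\lesssim Z .
\]
\end{lemma}

\begin{lemma}[Dissipation Inequality]\label{lem:diss}
If $c$ is a sufficiently small absolute constant, then \eqref{eq:H1}--\eqref{eq:IH} imply $\bx_{N+1}\in\cB_1$, $E_{N+1}\le2E_0$ and $D\le6E_0$.
\end{lemma}

From now on $c$ is fixed as in Lemma~\ref{lem:diss}.

\section{Explicit Convergence Regions}\label{sec:regions}
\subsection{Sufficient Conditions}

\begin{theorem}[Convergence Region]\label{thm:region}
Let $s\in[2,4]$ and $f\in\cS_s(\Lambda,R)$. Let $\beta_k\equiv\beta\in(0,1]$, and suppose that
\begin{equation}\label{eq:region}
\Lambda\eta\le c,\quad\Lambda\sigma\le c,\quad\Lambda\eta\le c\,\Phi_s(1-\beta,\Lambda\sigma).
\end{equation}
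Then, from every admissible state, the iterates of \eqref{eq:sys} stay in $\cB_R$, the series $\sum_{k\ge0}\|\nabla f(\bx_k)\|^2$ converges, and $\bx_{k+1}-\bx_k\to\mathbf0$.
\end{theorem}

For NAG and $s=4$ no friction is needed, and the momentum may vary arbitrarily.

\begin{theorem}[NAG with Arbitrary Momentum]\label{thm:nag}
Let $f\in\cS_4(\Lambda,R)$ and $\eta=\sigma=\alpha\le c^2/\Lambda$. For every admissible state and every sequence $\beta_k\in[0,1]$, the iterates stay in $\cB_R$, $\bx_{k+1}-\bx_k\to\mathbf0$, and
\begin{equation}\label{eq:nagsum}
\sum_{k\ge0}\Big(\alpha\|\nabla f(\bx_k)\|^2+\frac{1-\beta_k^2}{2\alpha}\|\bq_k\|^2\Big)\le6E_0 .
\end{equation}
In particular, let $f\in C^4(\mathbb{R}^d)$ be coercive and start \eqref{eq:nag} from $\by_0=\bx_0$. There is $\bar\alpha>0$, depending only on $f$ and $\bx_0$, such that for all $\alpha\le\bar\alpha$ and all $\beta_k\in[0,1]$ the iterates are bounded and
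\[
\sum_{k\ge0}\|\nabla f(\bx_k)\|^2\le\frac{6\,(f(\bx_0)-\min f)}{\alpha}.
\]
If the critical points of $f$ are isolated, $\bx_k$ converges to one of them.
\end{theorem}

\begin{corollary}[Acceleration without Restarts]\label{cor:74}
In Theorem~\ref{thm:nag}, take $\alpha=c^2/\Lambda$ and $\beta_k\equiv1-1/n$, where $n=\lceil N^{1/7}\rceil$ and $N\ge1$. The averages $\bar\bx_j=\frac1n\sum_{k=j}^{j+n-1}\bx_k$ satisfy
\[
\frac1N\sum_{j=0}^{N-1}\|\nabla f(\bar\bx_j)\|\lesssim\Lambda R\,N^{-4/7}.
\]
\end{corollary}

\begin{remark}
The averaging argument comes from \citet{li}, who use restarts, and from \citet{okamura}, who treat the HB differential equation. \citet{hermant} study a restart-free version of NAG with random coefficients. These works need only a Lipschitz gradient and Hessian. With Lipschitz third derivatives, more elaborate methods reach $\varepsilon^{-5/3}$ up to a logarithm \citep{carmon}, and that exponent is optimal \citep{zhou}. The point of Corollary~\ref{cor:74} is that the iteration is plain deterministic NAG with constant gains.
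\end{remark}

\subsection{Three-Dimensional Convergence Boundaries}
Only the constant in \eqref{eq:region} can be improved. The proof uses the regular polygonal cycles of \citet{goujaud}, sustained here by a small ripple whose smoothness we control.

\begin{theorem}[Necessity]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let $s\in[2,4]$, $\beta_k\equiv\beta\in[1/2,1)$ and $b=1-\beta$. Suppose that \eqref{eq:region} fails with $C$ in place of $c$. Then there are a function $f\in\cS_s(\Lambda,R)\cap C^4(\mathbb{R}^2)$ and an admissible state from which $\nabla f(\bx_k)\not\to\mathbf0$. The function satisfies $RC(1/\Lambda,\lambda)$ on $\cB_{3R}$ with
\[
\lambda=\frac{\Lambda b}{C(b+\Lambda\sigma)},
\]
and it is strongly convex if $\sigma=0$.
\end{theorem}

\begin{remark}
By \eqref{eq:gains} and $\Phi_s\ge b$, for $\beta\in[1/2,1)$ and positive integral action the region is, up to absolute constants, given by $\Lambda\alpha,\Lambda\gamma\lesssim1$ and
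\[
(\Lambda\alpha)^s\lesssim(1-\beta)^{4-s}(1-\beta+\Lambda\gamma)^{s-2}.
\]

(i) For $s=2$ this is $\Lambda\alpha\lesssim1-\beta$. With only a Lipschitz gradient, the classical restriction holds whatever the derivative gain.

(ii) For $s=4$ it is $(\Lambda\alpha)^2\lesssim1-\beta+\Lambda\gamma$. The derivative gain can replace friction entirely.

(iii) If $s<4$ or $\sigma=0$, then $\Phi_s\to0$ as $\beta\to1$. Hence no step size depending only on $\Lambda$ and $R$ extends Theorem~\ref{thm:nag} to a lower smoothness order, or to HB.
\end{remark}

\section{Optimal Gains under the Regularity Condition}\label{sec:rates}
For $\kappa\ge1$, let $\mathcal{R}_s(\kappa)$ consist of all $f\in\cS_s(\Lambda,R)$, in all dimensions, that satisfy $RC(1/\Lambda,\Lambda/\kappa)$ on $\cB_{3R}$ and are twice differentiable at its center $\bx_*$. Constant gains $\eta>0$, $\sigma\ge0$, $\beta\in(0,1]$ \emph{achieve the rate} $r>0$ if
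\[
\limsup_{k\to\infty}\|\bx_k-\bx_*\|^{1/k}\le1-r
\]
for every $f\in\mathcal{R}_s(\kappa)$ and every admissible state. As in \citet{ugrinovskii}, this asks for convergence on the whole class and then measures the asymptotic speed.

\begin{theorem}[Optimal Rates]\label{thm:rates}
Let $s\in[2,4]$ and $\kappa\ge1$. In each of the families HB ($\sigma=0$), NAG ($\sigma=\eta$) and PID ($\sigma$ free), the supremum of the achievable rates is $\asymp\kappa^{-e}$, with $e$ as in Table~\ref{tab:rates}. This order is achieved by
\[
1-\beta=\tfrac12\kappa^{-e},\qquad\Lambda\eta=c'\kappa^{1-2e},
\]
where $c'>0$ is an absolute constant and $\Lambda\sigma=c$ in the PID family.
\end{theorem}

\begin{table}[htbp]
\centering
\caption{The exponent $e$ in the best asymptotic convergence factor $1-\Theta(\kappa^{-e})$. Smaller is faster.}\label{tab:rates}
\begin{tabular}{lcccc}
\hline
Family & General $s$ & $s=2$ & $s=3$ & $s=4$\\
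\hline
HB & $s/(2s-2)$ & $1$ & $3/4$ & $2/3$\\
NAG & $2/s$ & $1$ & $2/3$ & $1/2$\\
PID & $s/(3s-4)$ & $1$ & $3/5$ & $1/2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
For $s=2$, none of the three families improves the order of gradient descent. For $2<s<4$ they are strictly ordered, and the stated PID tuning has a derivative gain far larger than its step size when $\kappa$ is large. For $s=4$, NAG and PID attain on a nonconvex class the order $\kappa^{-1/2}$ familiar from strongly convex quadratics.
\end{remark}

\section{Conclusion}\label{sec:concl}
For smooth nonconvex functions with a bounded initial level set, we have determined the convergence region of PID-damped methods with positive integral action and $\beta\in[1/2,1)$, up to absolute constants. Derivative damping dissipates the energy that sampling injects into a confined trajectory. With Lipschitz third derivatives it does so without any friction, which frees the step size from the momentum. Under the RC this gives polynomial separations between the best asymptotic rates of HB, NAG and PID gains.

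Several questions remain. We have not optimized the constants $c$ and $C$. The counterexamples start with a nonzero velocity, so a larger region may be valid for trajectories that start at rest. Theorem~\ref{thm:rates} is asymptotic and does not bound the transient. Finally, we do not know whether linear filters of higher order improve the exponent $s/(3s-4)$ for $2<s<4$.

\begin{thebibliography}{99}
\bibitem[Alvarez et~al.(2002)]{alvarez} Alvarez, F., Attouch, H., Bolte, J., Redont, P., 2002. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. 81, 747--779.
\bibitem[Cand\`es et~al.(2015)]{candes} Cand\`es, E.J., Li, X., Soltanolkotabi, M., 2015. Phase retrieval via Wirtinger flow: Theory and algorithms. IEEE Trans. Inf. Theory 61, 1985--2007.
\bibitem[Carmon et~al.(2017)]{carmon} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A., 2017. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. arXiv:1705.02766.
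\bibitem[Feng and Yuan(2026)]{feng} Feng, Z., Yuan, H., 2026. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--{\L}ojasiewicz inequality. arXiv:2603.21516.
\bibitem[Goujaud et~al.(2023)]{goujaud} Goujaud, B., Taylor, A., Dieuleveut, A., 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem[Hairer et~al.(2006)]{hairer} Hairer, E., Lubich, C., Wanner, G., 2006. Geometric Numerical Integration, 2nd ed. Springer.
\bibitem[Hermant et~al.(2026)]{hermant} Hermant, J., et al., 2026. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity without additional mechanisms. Preprint.
\bibitem[Jian et~al.(2026)]{jian} Jian, A., Li, X., Sun, W., Yu, G., 2026. Explicit convergence regions of PID-damped accelerated gradient methods in nonconvex optimization. arXiv:2606.07340.
\bibitem[Josz et~al.(2023)]{josz} Josz, C., Lai, L., Li, X., 2023. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. SIAM J. Optim. 33, 3012--3037.
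\bibitem[L\'aszl\'o(2021)]{laszlo} L\'aszl\'o, S.C., 2021. Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization. Math. Program. 190, 285--329.
\bibitem[Lessard et~al.(2016)]{lessard} Lessard, L., Recht, B., Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57--95.
\bibitem[Li and Lin(2023)]{li} Li, H., Lin, Z., 2023. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. J. Mach. Learn. Res. 24.
\bibitem[Ma and Yarats(2019)]{ma} Ma, J., Yarats, D., 2019. Quasi-hyperbolic momentum and Adam for deep learning. In: ICLR.
\bibitem[Nesterov(1983)]{nesterov} Nesterov, Y., 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, 372--376.
\bibitem[Nirenberg(1959)]{nirenberg} Nirenberg, L., 1959. On elliptic partial differential equations. Ann. Scuola Norm. Sup. Pisa 13, 115--162.
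\bibitem[Okamura et~al.(2024)]{okamura} Okamura, K., Marumo, N., Takeda, A., 2024. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. Preprint.
\bibitem[Ortega and Rheinboldt(1970)]{ortega} Ortega, J.M., Rheinboldt, W.C., 1970. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press.
\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{pasechnyuk} Pasechnyuk-Vilensky, D., Tak\'a\v{c}, M., 2026. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
\bibitem[Polyak(1964)]{polyak} Polyak, B.T., 1964. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1--17.
\bibitem[Shi et~al.(2022)]{shi} Shi, B., Du, S.S., Jordan, M.I., Su, W.J., 2022. Understanding the acceleration phenomenon via high-resolution differential equations. Math. Program. 195, 79--148.
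\bibitem[Ugrinovskii et~al.(2022)]{ugrinovskii} Ugrinovskii, V., Petersen, I.R., Shames, I., 2022. Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914.
\bibitem[Wei and Chen(2024)]{wei} Wei, J., Chen, L., 2024. Accelerated over-relaxation heavy-ball method: Achieving global accelerated convergence with broad generalization. arXiv:2406.09772.
\bibitem[Wen et~al.(2017)]{wen} Wen, B., Chen, X., Pong, T.K., 2017. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim. 27, 124--145.
\bibitem[Xiong et~al.(2020)]{xiong} Xiong, H., Chi, Y., Hu, B., Zhang, W., 2020. Analytical convergence regions of accelerated gradient descent in nonconvex optimization under Regularity Condition. Automatica 113, 108715.
\bibitem[Zavriev and Kostyuk(1993)]{zavriev} Zavriev, S.K., Kostyuk, F.V., 1993. Heavy-ball method in nonconvex optimization problems. Comput. Math. Model. 4, 336--341.
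\bibitem[Zhou(2026)]{zhou} Zhou, D., 2026. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
\end{thebibliography}

\appendix
\section{Proof Details}

\subsection{Elementary Bounds}\label{app:elem}
By admissibility, a minimizer of $f$ on $\cB_3$ lies in $\cB_1$, so it is a critical point. Hence $f\le8$ and $\|\nabla f(\bx)\|\le\|\bx\|+1$ on $\cB_3$. Since $f>2E_0$ on $\cB_3\setminus\cB_1$, we get $E_0\le4$. For $\bx\in\cB_2$, the point $\bx-\nabla f(\bx)/3$ lies in $\cB_3$, where $f\ge0$. The descent lemma then gives $\|\nabla f(\bx)\|^2\le4f(\bx)$.

Now assume \eqref{eq:H1}--\eqref{eq:IH}. For $k\le N$ we have $\|\bg_k\|\le2$ and $\|\bp_k\|\le4\sqrt\eta$. For small $c$ it follows that
\[
\|\bq_k\|,\ \|\bd_k\|,\ \sigma\|\bg_k\|\le1\qquad(k\le N).
\]
In particular $\bx_{N+1}\in\cB_2$. Therefore
\begin{equation}\label{eq:point}
\begin{aligned}
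\|\bg_k\|^2&\lesssim\bar E,&\|\bp_k\|^2&\lesssim\eta\bar E&&(k\le N+1),\\
\|\bd_k\|^2&\lesssim c\bar E,&\|\bq_k\|^2&\lesssim\eta\bar E&&(k\le N).
\end{aligned}
\end{equation}
These bounds control all boundary terms below. Put $\br_k=\bq_k-\bp_{k+1}=(1-\beta_k)\bq_k$ and $Q=\sum\|\bq_k\|^2$. Since $1-\beta_k^2\ge1-\beta_k\ge b$,
\begin{equation}\label{eq:fric}
\|\br_k\|^2\le\|\br_k\|\|\bq_k\|\le2\eta F_k,\qquad bQ\le2\eta D .
\end{equation}
From \eqref{eq:sys},
\begin{equation}\label{eq:acc}
\ba_k=-\eta\bg_k-\br_k-\sigma(\bg_k-\bg_{k-1}).
\end{equation}
Finally, \eqref{eq:H1} gives $b+\sigma>0$, $\delta\le1$ and $\vartheta\le c$. The case $\delta=0$ occurs only for $s=4$, where $\delta^{s-4}=1$.

\subsection{Proof of Lemma~\ref{lem:sums}}
We have $\eta\bg_k=\bp_k-\bp_{k+1}-\br_k$. Taking inner products with $\bg_k$ and summing by parts,
\begin{align*}
\eta G={}&\ip{\bg_0}{\bp_0}-\ip{\bg_{N+1}}{\bp_{N+1}}\\
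&+\sum\ip{\bg_{k+1}-\bg_k}{\bp_{k+1}}-\sum\ip{\bg_k}{\br_k}.
\end{align*}
The first sum is $O(Q+\sigma^2G)$, because $\|\bg_{k+1}-\bg_k\|\le\|\bd_k\|\le\|\bq_k\|+\sigma\|\bg_k\|$. By \eqref{eq:fric}, the second is at most $\eta G/2+D$ in absolute value. Hence $\eta G\lesssim\bar E+Q+D$. Multiplying by $b/\eta\le4$ and using \eqref{eq:fric} gives $bG\lesssim\bar E+D$. As $\sigma G\le D$, the first claim follows.

By \eqref{eq:delta} and \eqref{eq:H1}, each of $\eta^2\delta^{s-4}$, $\sigma^2$ and $\eta b$ is at most $c(b+\sigma)$, so its product with $G$ is $O(Z)$. Since $\eta^2\le\eta^2\delta^{s-4}$, \eqref{eq:acc} and \eqref{eq:fric} give
\[
{\sum}'\|\ba_k\|^2\lesssim(\eta^2+\sigma^2)G+\eta D\lesssim Z .
\]

\subsection{Proof of Lemma~\ref{lem:GN}}
Define $\varphi(t)=t^2\max\{t,\delta\}^{s-4}$ and $\psi(\bq)=\varphi(\|\bq\|)\bq$. The function $\varphi$ is nondecreasing, with $t\varphi'(t)\le2\varphi(t)$ for $t\ne\delta$. Therefore
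\begin{equation}\label{eq:psi}
\|\psi(\bp)-\psi(\bq)\|\le3\varphi(\max\{\|\bp\|,\|\bq\|\})\|\bp-\bq\|.
\end{equation}
For $t\in[0,1]$ we have
\begin{equation}\label{eq:phi}
\varphi(t)\le1,\quad\varphi(t)\le\delta^{s-4}t^2,\quad\eta\varphi(t)\lesssim ct .
\end{equation}
The first two bounds are immediate. The third follows from $\varphi(t)\le t^{s-2}\le t$ if $s\ge3$. If $s<3$, then $\varphi(t)\le\delta^{s-3}t$, and \eqref{eq:delta} gives $(\eta\delta^{s-3})^2=\vartheta^2b(b+\sigma)/\eta\le8c^2$.

Let $\varphi_k=\varphi(\|\bq_k\|)$ and $W=\sum\varphi_k\|\bq_k\|^2$. Since $\bq_k=\bd_k+\br_k+\sigma\bg_k$, summation by parts yields
\begin{align*}
W={}&\ip{\psi(\bq_N)}{\bx_{N+1}}-\ip{\psi(\bq_0)}{\bx_0}\\
&-{\sum}'\ip{\psi(\bq_k)-\psi(\bq_{k-1})}{\bx_k}\\
&+\sum\ip{\psi(\bq_k)}{\br_k+\sigma\bg_k}.
\end{align*}
All the points $\bx_k$ lie in $\cB_2$. By \eqref{eq:phi} and \eqref{eq:point}, the two boundary terms are $O(c\bar E)$. Applying \eqref{eq:psi} to the pairs $(\bq_{k-1},\bp_k)$ and $(\bp_k,\bq_k)$, and using $\|\bp_k\|\le\|\bq_{k-1}\|$, we get
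\begin{align*}
\|\psi(\bq_k)-\psi(\bq_{k-1})\|\le{}&3\varphi_{k-1}\|\br_{k-1}\|\\
&+3\eta\|\bg_k\|(\varphi_{k-1}+\varphi_k).
\end{align*}
By \eqref{eq:phi} and \eqref{eq:fric}, $\sum\varphi_k\|\br_k\|\lesssim cD$. This also bounds $\sum\ip{\psi(\bq_k)}{\br_k}$, since $\|\bq_k\|\le1$. Moreover, \eqref{eq:phi} gives $\sum\varphi_k^2\le\delta^{s-4}W$ and $\sum\|\psi(\bq_k)\|^2\le W$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:sums} now give
\begin{align*}
W&\lesssim Z+\sqrt{\eta^2\delta^{s-4}GW}+\sqrt{\sigma^2GW}\\
&\lesssim Z+\sqrt{ZW}.
\end{align*}
Hence $W\lesssim Z$. Finally, $t^s\le\delta^{s-2}t^2+t^2\varphi(t)$ and $\sigma\|\bg_k\|\le1$, so
\[
\sum\|\bd_k\|^s\lesssim\delta^{s-2}Q+W+\sigma^2G\lesssim Z,
\]
where $\delta^{s-2}Q=\vartheta bQ/\eta\le2cD$ by \eqref{eq:delta} and \eqref{eq:fric}.

\subsection{Proof of Lemma~\ref{lem:chain}}
For $1\le k\le N$ put $\bu_k=(\bd_k+\bd_{k-1})/2$. Then $\bx_{k\pm1}=\bx_k\pm\bu_k+\ba_k/2$ and $\|\bu_k\|\le1$. Thus $\bx_k\pm\bu_k\in\cB_2$ and
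\begin{equation}\label{eq:shift}
\|\bg_{k\pm1}-\nabla f(\bx_k\pm\bu_k)\|\le\|\ba_k\|/2 .
\end{equation}
By Lemmas~\ref{lem:sums} and~\ref{lem:GN},
\begin{equation}\label{eq:au}
{\sum}'\big(\|\ba_k\|^2+\|\bu_k\|^s\big)\lesssim Z .
\end{equation}

\emph{The bound on $J$.} By Definition~\ref{def:class}, the second difference of $\nabla f$ at $\bx_k$ with increment $\bu_k$ is $O(\|\bu_k\|^{\min\{2,s-1\}})$. Since $\min\{2,s-1\}\ge s/2$, \eqref{eq:shift} gives
\[
\|\bg_{k+1}-2\bg_k+\bg_{k-1}\|^2\lesssim\|\ba_k\|^2+\|\bu_k\|^s .
\]
Summation by parts and \eqref{eq:au} yield
\begin{align*}
J&=O(\bar E)-{\sum}'\ip{\bg_{k+1}-2\bg_k+\bg_{k-1}}{\bg_k}\\
&\lesssim\bar E+\sqrt{GZ}.
\end{align*}
Therefore $\sigma J\lesssim c\bar E+\sqrt{\sigma^2GZ}\lesssim Z$.

\emph{The chain rule.} Let $h_k(t)=f(\bx_k+t\bd_k)$ and
\[
\epsilon_k=h_k(1)-h_k(0)-\tfrac12\big(h_k'(0)+h_k'(1)\big).
\]
We must show that $|\sum\epsilon_k|\lesssim Z$.

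\textbf{Case 1: $s\le3$.} Here $\epsilon_k=\int_0^1(\frac12-t)h_k''(t)\,dt$. The kernel has mean zero, and the essential oscillation of $h_k''$ is $O(\|\bd_k\|^s)$. So $|\epsilon_k|\lesssim\|\bd_k\|^s$, and Lemma~\ref{lem:GN} applies.

\textbf{Case 2: $s>3$.} Here $\epsilon_k=-\int_0^1\frac{t(1-t)}2h_k'''(t)\,dt$. The kernel $t(1-t)/2$ has mean $1/12$, and the oscillation of $h_k'''$ is at most $\|\bd_k\|^s$. With $\bH_k=\nabla^2f(\bx_k)$, this gives
\[
\epsilon_k=-\tfrac1{12}\ip{(\bH_{k+1}-\bH_k)\bd_k}{\bd_k}+O(\|\bd_k\|^s).
\]
We sum by parts, using the identity
\[
\ip{\bH_k\bd_k}{\bd_k}-\ip{\bH_k\bd_{k-1}}{\bd_{k-1}}=\ip{\ba_k}{2\bH_k\bu_k}.
\]
The boundary terms are $O(c\bar E)$, so
\[
\sum\epsilon_k=\tfrac1{12}{\sum}'\ip{\ba_k}{2\bH_k\bu_k}+O(Z).
\]
In the Taylor expansion of $\nabla f(\bx_k+\bu_k)-\nabla f(\bx_k-\bu_k)$ the quadratic terms cancel. Together with \eqref{eq:shift}, this shows that
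\[
\|2\bH_k\bu_k-(\bg_{k+1}-\bg_{k-1})\|\lesssim\|\ba_k\|+\|\bu_k\|^{s-1}.
\]
Since $\|\bu_k\|^{2s-2}\le\|\bu_k\|^s$, by \eqref{eq:au} it remains to bound $\sum'\ip{\ba_k}{\bg_{k+1}-\bg_{k-1}}$. We insert the three terms of \eqref{eq:acc} in turn.

The sum $\eta\sum'\ip{\bg_k}{\bg_{k+1}-\bg_{k-1}}$ telescopes and is $O(\eta\bar E)$. The contribution of $\sigma(\bg_k-\bg_{k-1})$ is $O(\sigma J)$. For the term $\br_k$ we use
\begin{align*}
\|\bg_{k+1}-\bg_{k-1}\|&\le\|2\bd_k-\ba_k\|\\
&\le2\|\bq_k\|+2\sigma\|\bg_k\|+\|\ba_k\| .
\end{align*}
By \eqref{eq:fric}, its contribution is $O(\eta D+\sigma^2G+\sum'\|\ba_k\|^2)$. All three contributions are $O(Z)$.

\subsection{Proof of Lemma~\ref{lem:diss}}
Substitute $\bd_k=\bp_{k+1}-\sigma\bg_k$ into $T$. Shifting the index in $\sum\ip{\bg_{k+1}}{\bp_{k+1}}$ and using $\bp_{k+1}=\bq_k-\br_k$, we obtain
\begin{align*}
T={}&\tfrac12\sum\ip{\bg_k}{\bp_k+\bq_k}-\tfrac12\sum\ip{\bg_k}{\br_k}\\
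&-\tfrac\sigma2\sum\ip{\bg_k+\bg_{k+1}}{\bg_k}+O(\sqrt\eta\,\bar E).
\end{align*}
For the first sum, $\eta\bg_k=\bp_k-\bq_k$ gives
\[
\tfrac12\ip{\bg_k}{\bp_k+\bq_k}=\frac{\|\bp_k\|^2-\|\bp_{k+1}\|^2}{2\eta}-F_k .
\]
For the second, Young's inequality and \eqref{eq:H2} give
\begin{align*}
\tfrac12|\ip{\bg_k}{\br_k}|&\le(1-\beta_k)\Big(\frac{\|\bq_k\|^2}{4\eta}+\frac{\eta\|\bg_k\|^2}4\Big)\\
&\le\frac{F_k}2+\frac{\sigma+\eta b}4\|\bg_k\|^2 .
\end{align*}
For the third, polarization gives
\[
\tfrac12\sum\ip{\bg_k+\bg_{k+1}}{\bg_k}=G-J/4+O(\bar E).
\]
Combining these with Lemmas~\ref{lem:sums} and~\ref{lem:chain},
\[
E_{N+1}+D/2\le E_0+O\big(\sqrt c\,(D+\bar E)\big).
\]
The implied constant does not depend on $c$. For small $c$ we thus have $E_{N+1}+D/4\le E_0+\bar E/4$. Since $\bar E\le\max\{2E_0,E_{N+1}\}$, this implies $E_{N+1}\le2E_0$, and then $D\le6E_0$. Finally, $\bx_{N+1}\in\cB_2$ and $f(\bx_{N+1})\le2E_0$, so $\bx_{N+1}\in\cB_1$ by admissibility.

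\subsection{Proof of Theorem~\ref{thm:region}}
Let $b=1-\beta$.

\textbf{Case 1: $b\le4\eta$.} Conditions \eqref{eq:H1} and \eqref{eq:H2} hold, and \eqref{eq:IH} holds for $N=0$. By Lemma~\ref{lem:diss} and induction, \eqref{eq:IH} and $D\le6E_0$ hold for all $N$. Lemmas~\ref{lem:sums} and~\ref{lem:GN} then bound $G$ and $\sum\|\bd_k\|^s$ uniformly in $N$.

\textbf{Case 2: $b>4\eta$.} This is the classical regime. Let $V_k=f(\bx_k)+\beta\|\bp_k\|^2/(2\eta)$. Suppose that $\bx_k\in\cB_1$ and $V_k\le E_0$, as is true for $k=0$. Then $\beta\|\bp_k\|\lesssim\sqrt\eta$ and $\|\bg_k\|\le2$, so $\bx_{k+1}\in\cB_2$. The descent lemma and $\sigma\le1$ give
\[
f(\bx_{k+1})\le f(\bx_k)+\ip{\bg_k}{\bp_{k+1}}+\|\bp_{k+1}\|^2 .
\]
Moreover,
\begin{align*}
\ip{\bg_k}{\bp_{k+1}}&=\frac\beta\eta\ip{\bp_k-\bq_k}{\bq_k}\\
&\le\frac{\beta}{2\eta}\big(\|\bp_k\|^2-\|\bp_{k+1}\|^2\big)-\beta F_k,
\end{align*}
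and $\|\bp_{k+1}\|^2\le2\beta\eta F_k/b\le\beta F_k/2$. Hence $V_{k+1}\le V_k-\beta F_k/2$, and $\bx_{k+1}\in\cB_1$ by admissibility. By induction $\sum_{k\ge0}F_k<\infty$. So $\bq_k$ is square-summable, and by \eqref{eq:sys} so are $\bp_k$, $\bg_k$ and $\bd_k$.

\subsection{Proof of Theorem~\ref{thm:nag}}
Take $s=4$ and $b=0$. Then $\Phi_4(0,\sigma)=\sqrt\alpha$, so \eqref{eq:H1} follows from $\alpha\le c^2$. Condition \eqref{eq:H2} holds for all $\beta_k\in[0,1]$, because $\sigma/\eta=1$. Induction with Lemma~\ref{lem:diss} gives confinement and $D\le6E_0$ for all $N$, which is \eqref{eq:nagsum}. Lemma~\ref{lem:GN} gives $\bd_k\to\mathbf0$.

For coercive $f\in C^4$ and $\bp_0=\mathbf0$, choose $R$ so that $\cB_R$ contains the set where $f-\min f\le2(f(\bx_0)-\min f)$. Choose $\Lambda$ with $f\in\cS_4(\Lambda,R)$, and let $\bar\alpha=c^2/\Lambda$. The cluster points of a bounded sequence with vanishing steps form a connected set. Here they are all critical, so the sequence converges if the critical points are isolated.

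\subsection{Proof of Corollary~\ref{cor:74}}
After normalization, $\alpha=c^2$ is an absolute constant and $E_0\le4$. By \eqref{eq:nagsum}, the sums of $\|\bq_k\|^2$, $\|\bp_k\|^2$ and $\|\bd_k\|^2$ over all $k\ge0$ are $O(n)$. Let $\bar\bg_j=\frac1n\sum_{k=j}^{j+n-1}\bg_k$. From \eqref{eq:sys},
\[
\alpha n\bar\bg_j=\bp_j-\bp_{j+n}-\frac1n\sum_{k=j}^{j+n-1}\bq_k .
\]
By the Cauchy--Schwarz inequality, the mean of $\|\bar\bg_j\|$ over $0\le j<N$ is $O((nN)^{-1/2})$.

Next expand each $\bg_k$ about $\bar\bx_j$. The linear terms average to zero and the Hessian is $1$-Lipschitz, so
\begin{align*}
\|\nabla f(\bar\bx_j)-\bar\bg_j\|&\le\max_{j\le k<j+n}\|\bx_k-\bar\bx_j\|^2\\
&\le n\sum_{k=j}^{j+n-1}\|\bd_k\|^2 .
\end{align*}
The mean of the right side over $0\le j<N$ is $O(n^3/N)$. For $n=\lceil N^{1/7}\rceil$, both means are $O(N^{-4/7})$.

\subsection{Proof of Theorem~\ref{thm:converse}}
On $f(\bx)=\xi\|\bx\|^2/2$, system \eqref{eq:sys} is linear, with characteristic polynomial
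\begin{equation}\label{eq:char}
P_\xi(z)=z^2-\big(1+\beta-(\alpha+\gamma)\xi\big)z+\beta-\gamma\xi .
\end{equation}
If $\max\{\eta,\sigma\}>8$, then $P_1(-1)=2(1+\beta)-\alpha-2\gamma<0$, so $P_1$ has a root below $-1$. The function $\|\bx\|^2/2$ satisfies $RC(1,1)$, and all small states are admissible for it. This proves the theorem in that case.

Taking $C\ge8$, we may thus assume that $\eta,\sigma\le8$ and $\eta>C\Phi_s(b,\sigma)\ge Cb$. We will fix a small absolute constant $\theta\le1/3$, and then take $C$ large in terms of $\theta$. Implied constants depend on neither.

\emph{The cycle.} Let $\delta^2=\eta b/(b+\sigma)$ as before, $n=\lceil2\pi/(\theta\delta)\rceil$ and $\omega=2\pi/n$. Then $\theta\delta/2\le\omega\le\theta\delta\le1$, and
\begin{equation}\label{eq:small}
\frac{\sigma\omega}\eta\le\frac b\omega\le\frac2\theta\sqrt{\frac{b(b+\sigma)}\eta}\le\frac{6}{\theta\sqrt C}.
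\end{equation}
Identify $\mathbb{R}^2$ with $\mathbb{C}$. The sequence $\bx_k=\frac14e^{\mathrm{i}k\omega}$ solves \eqref{eq:pid} if $\nabla f(\bx_k)=\zeta\bx_k$ for all $k$, where
\[
\zeta=\frac{(1+\beta)(1-\cos\omega)-\mathrm{i}b\sin\omega}{\alpha+\gamma(1-\cos\omega)+\mathrm{i}\gamma\sin\omega}.
\]
By \eqref{eq:gains}, $\eta/2\le\alpha\le2\eta$ and $\gamma\le\sigma$. By \eqref{eq:small}, for large $C$ the numerator has modulus $\asymp\omega^2$, the denominator has modulus $\asymp\eta$, and both have argument $O(b/\omega)$. With $h=\operatorname{Re}\zeta$, it follows that
\begin{equation}\label{eq:zeta}
h\asymp|\zeta|\asymp\frac{\omega^2}\eta\asymp\frac{\theta^2b}{b+\sigma},\qquad|\operatorname{Im}\zeta|\lesssim\frac{hb}\omega .
\end{equation}
We take $\theta$ small enough that $h\le1/9$.

\emph{The function.} Fix a smooth function $\chi$ supported in $(1/8,1/2)$ with $\chi(1/4)=1$. Let $U(t)=\theta_0(t-1/2)_+^5$. The absolute constant $\theta_0>0$ is chosen, before $\theta$, so that $U(\|\cdot\|)\in\cS_s(1/3,1)$ for all $s\in[2,4]$. In particular $U'(t)\le t/3$ on $[0,3]$. For $\bx=te^{\mathrm{i}\phi}$ define
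\begin{align*}
w(\bx)&=\frac{\operatorname{Im}\zeta}{16n}\chi(t)\sin(n\phi),\\
f(\bx)&=\frac h2t^2+U(t)+w(\bx).
\end{align*}
At $\bx_k$ the radial component of $\nabla f$ is $h/4$ and the tangential component is $\operatorname{Im}\zeta/4$. So $\nabla f(\bx_k)=\zeta\bx_k\ne\mathbf0$, and the cycle is a trajectory.

\emph{Smoothness.} By \eqref{eq:zeta}, $\|\nabla^iw\|\lesssim hb\,\omega^{-i}$ for $0\le i\le4$. Interpolating between consecutive orders, every seminorm of $w$ in Definition~\ref{def:class} is at most an absolute multiple of
\[
hb\,\omega^{-s}\lesssim\frac{b}{\theta^2\eta\delta^{s-2}}=\frac1{\theta^2}\Big(\frac{\Phi_s(b,\sigma)}\eta\Big)^{s/2}\le\frac1{\theta^2C},
\]
where we used \eqref{eq:delta}. So $f\in\cS_s(1,1)$ for large $C$. If $\sigma=0$, then $h\asymp\theta^2$. In that case $\|\nabla^2w\|\le h/2$ for large $C$, and $f$ is strongly convex.

\emph{The RC.} We have $\|\nabla w\|\lesssim hb/\omega$, and $w$ vanishes for $t\le1/8$. By \eqref{eq:small}, $\|\nabla w(\bx)\|\le ht/2$ for large $C$. Hence, on $\cB_3$,
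\begin{align*}
\|\nabla f(\bx)\|^2&\le\tfrac92h^2t^2+2U'(t)^2\\
&\le\tfrac12ht^2+tU'(t)\le\ip{\nabla f(\bx)}{\bx}.
\end{align*}
Thus $\ip{\nabla f(\bx)}{\bx}$ dominates both $\|\nabla f(\bx)\|^2$ and $ht^2/2$. Averaging the two bounds gives $RC(1,h/2)$, and $h/2\ge b/(C(b+\sigma))$ for large $C$. In particular $\underline f=f(\mathbf0)=0$.

\emph{Admissibility.} The state on the cycle has $\bp_0=\bx_0-\bx_{-1}+\sigma\zeta\bx_{-1}$. By \eqref{eq:small} and \eqref{eq:zeta}, $\|\bp_0\|\lesssim\omega$. So $E_0\lesssim h+\omega^2/\eta\lesssim\theta^2$. Outside $\cB_1$ we have $f\ge\theta_0/32$, and the state is therefore admissible for small $\theta$.

\subsection{Proof of Theorem~\ref{thm:rates}}
Write $b=1-\beta$. All exponents in Table~\ref{tab:rates} lie in $[1/2,1]$.

\emph{Achievability.} Take $b=\kappa^{-e}/2$ and $\eta=c'\kappa^{1-2e}\le c'$. The last inequality in \eqref{eq:region} follows from
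\begin{align*}
\eta&\le c\,b^{2/s}&&\text{for HB},\\
\eta&\le c^2b^{(4-s)/2}&&\text{for NAG},\\
\eta&\le c^2b^{(4-s)/s}&&\text{for PID with }\sigma=c .
\end{align*}
In each case the stated $e$ makes the powers of $\kappa$ on the two sides equal. So \eqref{eq:region} holds for a small absolute $c'$. The RC gives $\|\nabla f(\bx)\|\ge\|\bx-\bx_*\|/(2\kappa)$, and Theorem~\ref{thm:region} then shows that $(\bx_k,\bp_k)\to(\bx_*,\mathbf0)$.

We use Ostrowski's theorem \citep[Section~10.1]{ortega}. It states that if a map is differentiable at a fixed point, and its Jacobian there has spectral radius $\rho<1$, then every orbit converging to that point has root-convergence factor at most $\rho$. The eigenvalues of our Jacobian are the roots of \eqref{eq:char}, where $\xi\in[1/(2\kappa),1]$ ranges over the eigenvalues of $\nabla^2f(\bx_*)$.

Nonreal roots have modulus $\sqrt{\beta-\gamma\xi}\le1-b/2$. Real roots have the form $z=1-t$, with
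\[
t^2-\big(b+(\alpha+\gamma)\xi\big)t+\alpha\xi=0 .
\]
Both values of $t$ are positive, and their sum is at most $1/2+2c\le1$. Since $\kappa b\ge1/2$, each satisfies
\[
t\ge\frac{\alpha\xi}{b+(\alpha+\gamma)\xi}\ge\frac{\alpha}{2\kappa b+\alpha+\gamma}\gtrsim\frac\eta{\kappa b}\gtrsim\kappa^{-e}.
\]

\emph{Optimality.} Suppose that some gains achieve the rate $r$. The quadratics with $\xi=1$ and $\xi=1/\kappa$ belong to $\mathcal{R}_s(\kappa)$, and all small states are admissible for them. The first gives $P_1(-1)>0$, hence $\alpha+2\gamma<4$. For the second, the roots $z_1,z_2$ of $P_{1/\kappa}$ have modulus at most $1-r$, and
\[
1-z_1z_2=b+\gamma/\kappa,\qquad|1-z_1||1-z_2|=\alpha/\kappa .
\]
We have $r\le1-z_1z_2\le|1-z_1|+|1-z_2|$. Also $|1-z_i|\ge r$ for both roots, so $|1-z_i|\le\alpha/(\kappa r)$. Therefore
\begin{equation}\label{eq:quad}
r\le b+\gamma/\kappa,\qquad r\kappa b\le2\alpha .
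\end{equation}

Let $K=18C$, with $C\ge8$ from Theorem~\ref{thm:converse}. If $r\le K/\kappa$ there is nothing to prove, because $e\le1$. Otherwise \eqref{eq:quad} gives $r/2\le b\le\min\{1/2,\alpha\}$. Then $\beta\ge1/2$, and $\eta,\sigma\le8$ by \eqref{eq:gains}.

If $\eta>C\Phi_s(b,\sigma)$, Theorem~\ref{thm:converse} gives a nonconvergent example with $\lambda\ge b/(9C)\ge1/\kappa$. This example lies in $\mathcal{R}_s(\kappa)$, a contradiction. Hence $\alpha\le\eta+8b\lesssim\Phi_s(b,\sigma)$, and \eqref{eq:quad} gives
\[
(r\kappa b)^s\lesssim\alpha^s\lesssim b^{4-s}(b+\sigma)^{s-2}.
\]
We now use $b\ge r/2$ in each family.

For PID, $b+\sigma\le9$, so $(r\kappa)^s\lesssim b^{4-2s}\lesssim r^{4-2s}$. This gives $r\lesssim\kappa^{-s/(3s-4)}$.

For HB, $\sigma=0$, so $(r\kappa)^s\lesssim b^{2-s}\lesssim r^{2-s}$. This gives $r\lesssim\kappa^{-s/(2s-2)}$.

For NAG, $b+\sigma\le2\alpha$, so $\alpha^2\lesssim b^{4-s}$. By \eqref{eq:quad}, $(r\kappa)^2\lesssim b^{2-s}\lesssim r^{2-s}$. This gives $r\lesssim\kappa^{-2/s}$.

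\end{document}
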